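# The Optimal Worst-Case Accuracy of Pairwise Smoothing for Lipschitz Molecular Energy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how far the worst-case accuracy of Wu's Gaussian transformation can be improved without giving up its pairwise form. Let $f$ be an $L$-Lipschitz sum of Lipschitz pair potentials over the edges of a graph on $n$ atoms. We approximate $f$ uniformly by a function with $\beta$-Lipschitz gradient, and measure the error in units of $L^2/\beta$, in the worst case over the potentials. For every graph, the error of the isotropic transformation has order $\sqrt\nu$, where $\nu$ is the matching number. The error of the anisotropic transformation, with explicit widths, has order $\sqrt a$, where $a$ is the degeneracy. No sum of two-atom terms, however constructed, achieves a better order. More generally, sums of $k$-atom terms, and sums of at most $4^k$ products of one-variable functions, have worst-case error at least of order $\sqrt a/k$. For the complete graph and $2\le k\le n^{1/14}$, a nonlinear correction of the transformation attains this order with $k$-atom terms.

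**Abbreviated title:** Optimal Smoothing of Molecular Energies

**Key words:** integral transformation, anisotropic smoothing, partially separable functions, lower bounds, molecular conformation

**AMS subject classification:** 41A17, 41A63, 90C26, 92C40

## 1 Introduction

We study the smoothing of molecular energy functions

$$f(x)=\sum_{ij\in E}h_{ij}(\|x_i-x_j\|),\qquad x=(x_1,\dots,x_n),\quad x_i\in\mathbf R^3, \tag{1}$$

where $E$ is the edge set of an interaction graph $G$. A continuation method replaces $f$ by smoother functions and follows their minimizers back to $f$. A useful replacement has to be smooth, close to $f$, and simple enough to evaluate.

Gaussian convolution has long been used for this purpose [8, 13]. Wu [13] showed that it preserves two simple forms: the pairwise form (1), and the generalized multilinear form, a sum of products of one-variable functions. Wu also proposed giving each atom its own width in order to gain accuracy. That work does not say how to choose the widths, how much they gain, or whether another scheme preserving these forms could gain more.

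For general $L$-Lipschitz functions of $d$ variables the picture is as follows. Gaussian convolution gives a $\beta$-Lipschitz gradient with uniform error $O(\sqrt d\,L^2/\beta)$. Duchi, Bartlett and Wainwright [3] showed that the factor $\sqrt d$ is sharp for the standard normal and uniform kernels. Estimates for general covariances appear in [11]. Lasry–Lions regularization [5] removes the factor $\sqrt d$, but is defined through optimization over all the variables.

The closest earlier lower bound is that of Kornowski and Shamir [4]. They showed that $\sqrt d$ is necessary, up to logarithms, for black-box smoothers that make polynomially many nearby queries and satisfy mild invariance and boundedness conditions. Their proof hides a direction from the algorithm, so it does not apply to an explicitly given energy (1).

In this paper we prove lower bounds that hold when $f$ is completely known and computation is free. Only the form of the replacement $g$ is restricted. Let $\nu=\nu(G)$ be the largest number of disjoint edges of $G$. Let $a=a(G)$ be the degeneracy, that is, the largest minimum degree of a subgraph. For Lipschitz pair potentials we obtain the following worst-case errors, in units of $L^2/\beta$.

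| Form of $g$ | Worst-case error | Theorems |
|---|---|---|
| isotropic transformation | $\Theta(\sqrt\nu)$ | 1 |
| anisotropic transformation | $\Theta(\sqrt a)$ | 2, 3 |
| any sum of two-atom terms | $\Theta(\sqrt a)$ | 2, 3 |
| any sum of $k$-atom terms | $\Omega(\sqrt a/k)$ | 3 |
| the same, for $G$ complete and $2\le k\le n^{1/14}$ | $\Theta(\sqrt n/k)$ | 3, 4 |
| generalized multilinear, at most $4^k$ products | $\Omega(\sqrt a/k)$ | 3 |

For a chain of atoms, anisotropy therefore gains a factor of order $\sqrt n$. When all pairs interact, it gains only a constant factor in the worst case. On every graph it has the optimal order among pairwise schemes.

Section 2 defines the quantities to be estimated. Section 3 treats the two Gaussian transformations. The lower bound is proved in Section 4, and the many-body correction is constructed in Section 5. Section 6 discusses the scope of the results.

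## 2 The Approach

Throughout, $G$ has at least one edge, vector norms are Euclidean, and $c,C$ are positive absolute constants that may change from line to line.

**Assumption 1** *Each $h_{ij}$ is Lipschitz on $[0,\infty)$.*

A function (1) satisfying this assumption is called an *energy on $G$*. Its Lipschitz constant on $\mathbf R^{3n}$ is $L(f)$. We write

$$H_{ij}(z)=h_{ij}(\|z\|),\qquad w_{ij}=\operatorname{Lip}(h_{ij}),\qquad d_i=\sum_j w_{ij},$$

with $H_{ij}=0$ and $w_{ij}=0$ if $ij\notin E$.

**Definition 1** ([13]) *For widths $\Lambda=(\lambda_1,\dots,\lambda_n)$, let*

$$\langle f\rangle_\Lambda(x)=\mathbf E\,f\big(x_1+\lambda_1Z_1/\sqrt2,\ \dots,\ x_n+\lambda_nZ_n/\sqrt2\big),$$

*where the $Z_i$ are independent standard normal vectors. The transformation is isotropic, and is written $\langle f\rangle_\lambda$, if all widths equal $\lambda$.*

On $\mathbf R^3$, the operation $\langle\cdot\rangle_\lambda$ is convolution with $p_\lambda(z)=(\pi\lambda^2)^{-3/2}e^{-\|z\|^2/\lambda^2}$. By [13, Theorem 6],

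$$\langle f\rangle_\Lambda(x)=\sum_{ij\in E}\langle H_{ij}\rangle_{\lambda_{ij}}(x_i-x_j),\qquad \lambda_{ij}=\sqrt{\lambda_i^2+\lambda_j^2}. \tag{2}$$

**Definition 2** *A function is $k$-body if it is a finite sum of terms that each depend on at most $k$ atoms. It is generalized multilinear with $M$ terms if it is a sum of $M$ products of functions of single scalar coordinates.*

The terms need not be smooth or radial, and need not follow the edges of $G$. For example, the convolution of $f$ with any probability measure on $\mathbf R^{3n}$ of finite first moment is $2$-body.

**Definition 3** *Let $\beta(g)$ be the Lipschitz constant of $\nabla g$, and let*

$$\varepsilon(f,g)=\inf_{b\in\mathbf R}\ \sup_x|f(x)-g(x)-b|.$$

*For a given class of admissible functions $g$, put*

$$\rho(G)=\sup_{L(f)\le1}\ \inf\{\varepsilon(f,g):\ g\text{ admissible},\ \beta(g)\le1\},$$

*where $f$ ranges over the energies on $G$. We write $\rho_{\rm iso}$, $\rho_{\rm an}$ or $\rho_k$ when the admissible functions are the isotropic transformations of $f$, all its transformations $\langle f\rangle_\Lambda$, or all $k$-body functions.*

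Additive constants do not affect optimization, which is why $\varepsilon$ ignores them. Thus $2\varepsilon(f,g)$ is the oscillation of $f-g$. By (2), $\rho_2\le\rho_{\rm an}\le\rho_{\rm iso}$.

The normalization loses nothing. Applied to both $f$ and $g$, the substitution

$$u(x)\ \longmapsto\ (\beta/L^2)\,u(Lx/\beta) \tag{3}$$

preserves all the classes above. It divides $L(f)$ by $L$, $\beta(g)$ by $\beta$, and the error by $L^2/\beta$.

We will use two standard estimates.

**Lemma 1** *The function $\langle f\rangle_\Lambda$ is $L(f)$-Lipschitz, and*

$$|\langle f\rangle_\Lambda-f|\le L(f)\Big(\tfrac32\sum_i\lambda_i^2\Big)^{1/2}. \tag{4}$$

*For a $w$-Lipschitz function $u$ in any dimension,*

$$\beta(\langle u\rangle_\lambda)\le \frac{2w}{\sqrt\pi\,\lambda}. \tag{5}$$

**Proof:** Averaging translates does not increase a Lipschitz constant. The second factor in (4) is the root mean square displacement. The second derivative of $\langle u\rangle_\lambda$ along a unit vector $v$ is

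$$\frac{\sqrt2}{\lambda}\,\mathbf E\big[(v\cdot Z)\ v\cdot\nabla u(x+\lambda Z/\sqrt2)\big],$$

and $\mathbf E|v\cdot Z|=\sqrt{2/\pi}$. $\square$

## 3 One Width vs. Many

We begin with a single width.

**Theorem 1** *For every graph $G$, $\ \sqrt\nu/10\le\rho_{\rm iso}(G)\le3\sqrt\nu$.*

**Proof:** Let $L(f)\le1$. The $2\nu$ endpoints of a maximum matching meet every edge. In Definition 1, give all the other atoms one common noise vector. The expectation does not change, because the two ends of each edge still have independent noise.

Now translate the whole molecule so as to cancel the common noise. Only $2\nu$ atoms move, each with mean square displacement $3\lambda^2$. Hence $|\langle f\rangle_\lambda-f|\le\lambda\sqrt{6\nu}$. By (5), the choice $\lambda=2/\sqrt\pi$ gives the upper bound.

For the lower bound, let $z_1,\dots,z_\nu$ be the vectors $x_i-x_j$ along the matching. Take

$$f=\tfrac12\|z_1\|+\frac1{2\sqrt\nu}\sum_{l=2}^{\nu}\|z_l\|,$$

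for which $L(f)\le1$. The transformation replaces $\|z\|$ by $\mathbf E\|z+\lambda Z\|$. The difference of these two functions is $2\lambda\sqrt{2/\pi}$ at $z=0$ and tends to $0$ at infinity. The coefficients of $f$ add up to at least $\sqrt\nu/2$, so

$$\varepsilon(f,\langle f\rangle_\lambda)\ge\tfrac12\lambda\sqrt{2\nu/\pi}.$$

At $z=0$, the Hessian of $\mathbf E\|z+\lambda Z\|$ is a multiple of the identity, with trace $\mathbf E(2/\|\lambda Z\|)=2\sqrt{2/\pi}/\lambda$. Because of the first term of $f$, the condition $\beta(\langle f\rangle_\lambda)\le1$ forces $\lambda\ge\frac13\sqrt{2/\pi}$. The error is then at least $\sqrt\nu/(3\pi)$. $\square$

In the anisotropic case we will take $\lambda_i$ proportional to $d_i$. To estimate the error we must bound $d=(d_1,\dots,d_n)$ in terms of $L(f)$, although forces from different edges may cancel. The next lemma finds sets of edges on which cancellation can be avoided.

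A *star forest* in $G$ is a family of vertex-disjoint stars, each with a designated center. It need not be an induced subgraph. For a center $i$, let $W_i$ be the sum of $w_{ij}$ over its leaves $j$.

**Lemma 2** *Every star forest satisfies $\sum_iW_i^2\le L(f)^2$. In particular, $d_i\le L(f)$ for all $i$.*

**Proof:** Regard each unused atom as a center without leaves. Choose real numbers $u_i$ for the centers and $r_j$ for the leaves, and independent uniform signs $s_i$ for the centers. On a fixed line, put center $i$ at $s_iu_i$ and each of its leaves $j$ at $s_ir_j$. The expected energy $F(u)$ is $L(f)$-Lipschitz in $u$.

An edge between different stars contributes $\frac12[h(|p-q|)+h(|p+q|)]$, where $p,q$ are the numbers assigned to its ends. This is even in $p$ and in $q$. An edge between two leaves does not involve $u$. Therefore

$$\sum_i\ \sum_{j\text{ leaf of }i}\big[h_{ij}(|r_j-u_i|)-h_{ij}(|r_j+u_i|)\big]=F(u)-F(-u)\le2L(f)\|u\|.$$

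Take $u_i=\delta W_i$. Choose $|r_j|>0$ to be a point where $h_{ij}$ is differentiable and $|h_{ij}'|$ is arbitrarily close to $w_{ij}$. Choose the sign of $r_j$ so that the bracket has nonnegative derivative at $u_i=0$. Dividing by $2\delta$ and letting $\delta\downarrow0$, we obtain $\|W\|^2\le L(f)\|W\|$. $\square$

**Lemma 3** *Every energy on $G$ satisfies $\|d\|^2\le384\,a\,L(f)^2$.*

**Proof:** By repeatedly deleting a vertex of least degree, orient $G$ so that every out-degree is at most $a$. Call an ordered pair $(i,j)$ of adjacent atoms *useful* if the edge points from $j$ to $i$, or if $w_{ij}>d_j/(2a)$. For each $j$ there are at most $3a$ useful pairs $(i,j)$. Let $u_i$ be the sum of $w_{ij}$ over the useful pairs $(i,j)$.

We split the sum $\|d\|^2=\sum_{(i,j)}w_{ij}d_i$ into three parts. The useful pairs contribute $u\cdot d$. If $(i,j)$ is not useful, then $(j,i)$ is useful, so such pairs with $d_i\le d_j$ contribute at most $u\cdot d$. In each remaining pair the edge points out of $i$ and $w_{ij}\le d_i/(2a)$, so these pairs contribute at most $\|d\|^2/2$. It follows that $\|d\|\le4\|u\|$.

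Now make each atom a center independently with probability $1/(6a)$. Attach a non-center $j$ to $i$ if $i$ is the only center for which $(i,j)$ is useful. This produces a star forest.

Suppose that $(i,j)$ is useful and $i$ is a center. Then $j$ is attached to $i$ unless one of at most $3a$ other atoms, including $j$ itself, is a center. So it is attached with conditional probability at least $1/2$. Lemma 2 and Jensen's inequality give

$$L(f)^2\ge\mathbf E\sum_iW_i^2\ge\frac1{6a}\sum_i\frac{u_i^2}4\ge\frac{\|d\|^2}{384a}.\qquad\square$$

**Theorem 2** *Let $f$ be an energy on $G$, let $\beta>0$, and put $\lambda_i=3d_i/\beta$. Then*

$$\beta(\langle f\rangle_\Lambda)\le\beta,\qquad|\langle f\rangle_\Lambda-f|\le72\sqrt a\ \frac{L(f)^2}{\beta}.$$

*In particular, $\rho_{\rm an}(G)\le72\sqrt a$.*

**Proof:** Atoms with $d_i=0$ do not affect $f$ and may be ignored. By (2) and (5),

$$|v^T\nabla^2\langle f\rangle_\Lambda v|\le\frac2{\sqrt\pi}\sum_{ij\in E}\frac{w_{ij}}{\lambda_{ij}}\|v_i-v_j\|^2\le\frac4{\sqrt\pi}\sum_i\frac{d_i}{\lambda_i}\|v_i\|^2\le\beta\|v\|^2.$$

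The error bound follows from (4) and Lemma 3, since $3\sqrt{\frac32\cdot384}=72$. $\square$

## 4 The Lower Bound

The example in this section is a sum of attractive and repulsive Gaussian potentials. Its forces cancel to a large extent in every configuration. Yet one group of atoms can switch the sign of the curvature felt by each atom of another group. We show that a smooth function of simple form cannot follow this switching.

Take a subgraph of $G$ of minimum degree $a$. A maximum cut of it is a bipartite graph of minimum degree at least $b=\lceil a/2\rceil$. Name its sides $I$ and $J$ so that $|I|\le|J|=N$. Keep exactly $b$ edges at each $j\in J$, and call the resulting edge set $B$. For $i\in I$ let $D_i=\max\{\deg_B(i),b\}$. Then

$$|B|=Nb,\qquad b\le D_i\le n,\qquad\sum_{i\in I}D_i\le2Nb. \tag{6}$$

Edges $ij\in B$ are always written with $i\in I$. For signs $\sigma_{ij}=\pm1$, define

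$$f(x)=\sum_{ij\in B}\sigma_{ij}\,e^{-\|x_i-x_j\|^2/D_i}. \tag{7}$$

This is an energy on $G$. It is also generalized multilinear with $Nb$ terms, and so are all its Gaussian transformations.

To choose the signs we use two known inequalities. Let $\mathcal S$ be a family of subsets of a finite set, with VC dimension at most $r\ge1$. For real weights $c_e$ and independent uniform signs $\sigma_e$, put $X=\max_{S\in\mathcal S}|\sum_{e\in S}\sigma_ec_e|$. Then, for $t>0$,

$$\mathbf EX\le C\Big(r\sum_ec_e^2\Big)^{1/2},\qquad\mathbf P(X\ge\mathbf EX+t)\le\exp\Big(-\frac{t^2}{2\sum_ec_e^2}\Big). \tag{8}$$

The first is Dudley's inequality combined with the covering bound for VC classes [12, Theorems 8.1.3 and 8.3.18], applied to the probability measure proportional to $c_e^2$. The second is the bounded differences inequality [6].

**Lemma 4** *The signs in (7) can be chosen so that $L(f)\le C\sqrt N$.*

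**Proof:** Choose the signs independently and uniformly, and put $\Gamma(z)=e^{-\|z\|^2}$. For a unit vector $v\in(\mathbf R^3)^{I\cup J}$,

$$v\cdot\nabla f(x)=\sum_{\alpha=1}^3\sum_{ij\in B}\sigma_{ij}c_{ij}^\alpha\ \partial_\alpha\Gamma\Big(\frac{x_i-x_j}{\sqrt{D_i}}\Big),\qquad c_{ij}^\alpha=\frac{v_{i\alpha}-v_{j\alpha}}{\sqrt{D_i}}.$$

At each atom, the numbers $1/D_i$ on the incident edges add up to at most $1$. Hence $\sum_{\alpha,ij}(c^\alpha_{ij})^2\le2$.

With inequalities between vectors read coordinatewise,

$$\partial_\alpha\Gamma(z)=-\int\mathbf 1[z\le u]\ \partial_1\partial_2\partial_3\partial_\alpha\Gamma(u)\,du,$$

and the derivative under the integral sign is integrable. It follows that

$$\sup_x\,v\cdot\nabla f(x)\le C(X_1+X_2+X_3).$$

Here $X_\alpha$ is the variable in (8) for the weights $c^\alpha$ and for the family $\mathcal S$ of all sets

$$\{ij\in B:\ x_i-x_j\le\sqrt{D_i}\,u\},\qquad x\in\mathbf R^{3n},\ u\in\mathbf R^3.$$

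Each such set is an intersection of three sets, one for each coordinate. Each of the three is defined by homogeneous linear inequalities in at most $r_0=2N+1$ parameters, and so ranges over a family of VC dimension at most $r_0$. By the Sauer–Shelah lemma, $\mathcal S$ has at most $(20e)^{3r_0}<2^{20r_0}$ traces on any $20r_0$ edges. Its VC dimension is therefore at most $60N$.

By (8) with $t=7\sqrt N$, each $X_\alpha$ is at most $C\sqrt N$ except with probability $e^{-49N/4}$. The unit sphere has a $\frac12$-net of at most $5^{6N}$ points, and $3\cdot5^{6N}e^{-49N/4}<1$. So some choice of signs works for all $v$ in the net. Finally, $\|\nabla f(x)\|$ is at most twice the maximum of $v\cdot\nabla f(x)$ over the net. $\square$

Fix such signs. We compare $f$ with other functions on random configurations drawn from a finite set. Given $y\in[0,1]^I$ and $t\in[-1,1]^J$, place the atoms independently as follows.

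- Atom $i\in I$ is at $0$ with probability $1-y_i$, and at each of $(0,0,\pm\sqrt{D_i})$ with probability $y_i/2$.
- Atom $j\in J$ is at $\sqrt n\,(p_j,q_j,0)$, where $(p_j,q_j)\in\{0,1\}^2$ has probability $\mu_{t_j}(p_j,q_j)=\frac14\big(1+t_j(-1)^{p_j+q_j}\big)$.
- All other atoms are at $0$.

Write $\bar u(y,t)$ for the expectation of a function $u$. It is affine in each variable separately. In particular, $\partial_i\bar u=\partial\bar u/\partial y_i$ does not depend on $y_i$.

The next lemma is the only place where the form of $g$ is used. It rests on Bernstein's inequality [1]: a polynomial $Q$ of degree at most $k$ satisfies $|Q'(0)|\le(k/r)\max_{[-r,r]}|Q|$. Applying such inequalities to averaged functions is the polynomial method of [7]. The passage from low rank to low degree through the nuclear norm follows an idea of [9, 10].

**Lemma 5** *Let $k\ge1$ be an integer. Let $g$ be $k$-body, or generalized multilinear with at most $4^k$ terms, and suppose that $\beta(g)<\infty$. Then for all $i\in I$, $y\in[0,1]^I$ and $t,t'\in[-\frac12,\frac12]^J$,*

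$$|\partial_i\bar g(y,t)-\partial_i\bar g(y,t')|\le4k\,\beta(g)D_i\,\|t-t'\|_\infty.$$

**Proof:** Put $P(t)=\partial_i\bar g(y,t)$ and $T=\beta(g)D_i/2$. For $p,q\in\{0,1\}^J$, let $W(p,q)$ be the expectation, over the atoms of $I\setminus\{i\}$, of

$$\tfrac12\,g\big|_{x_i=(0,0,\sqrt{D_i})}+\tfrac12\,g\big|_{x_i=(0,0,-\sqrt{D_i})}-g\big|_{x_i=0}.$$

This is a second difference, so $|W(p,q)|\le T$. Moreover,

$$P(t)=\sum_{p,q}W(p,q)\prod_{j\in J}\mu_{t_j}(p_j,q_j). \tag{9}$$

Thus $|P|\le T$ on $[-1,1]^J$.

Fix $t\in[-\frac12,\frac12]^J$ and a real vector $v$ with $\|v\|_\infty\le1$. The polynomial $Q(\zeta)=P(t+\zeta v/2)$ is bounded by $T$ on $[-1,1]$. It suffices to prove $|Q'(0)|\le4kT$, for then $|v\cdot\nabla P(t)|\le8kT$.

If $g$ is $k$-body, then $Q$ has degree at most $k$, and Bernstein's inequality applies directly.

Suppose instead that $g$ is a sum of at most $4^k$ products. Each product contributes to $W$ a function of $p$ times a function of $q$. So the $2^N\times2^N$ matrix $W$ has rank at most $4^k$. Its Frobenius norm is at most $2^NT$, and hence its nuclear norm is at most $2^{k+N}T$.

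The $2\times2$ matrix $\mu_{t_j}$ has the orthogonal eigenvectors $(1,\pm1)$, with eigenvalues $1/2$ and $t_j/2$. Thus $\bigotimes_j\mu_{t_j}$ has operator norm $2^{-N}$ for all complex $t_j$ with $|t_j|\le1$. By (9), $|Q|\le2^kT$ on the complex unit disc.

The Taylor coefficients of $Q$ are therefore at most $2^kT$ in modulus. On $[-\frac12,\frac12]$, the terms of degree above $k$ add up to at most $T$ in modulus. So the Taylor polynomial of degree $k$ is bounded there by $2T$, and Bernstein's inequality gives $|Q'(0)|\le4kT$. $\square$

We can now prove the main result.

**Theorem 3** *For every graph $G$ and integer $k\ge1$ there is an energy $f$ on $G$, with $L(f)\le1$ and with every pair potential a multiple of a Gaussian, that has the following property. If $\beta(g)\le1$ and $g$ is either $k$-body or generalized multilinear with at most $4^k$ terms, then*

$$\varepsilon(f,g)\ge c\,\frac{\sqrt a}{k}.$$

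*This holds even if the error is measured only on a certain finite set independent of $g$. In particular,*

$$c\sqrt a\le\rho_2(G)\le\rho_{\rm an}(G)\le72\sqrt a.$$

**Proof:** We work with (7) and rescale at the end. Let $s\in\{\pm1\}^I$ be uniformly random, and put

$$y_i^\tau(s)=\frac{1-\tau s_i}2\quad(0\le\tau\le1),\qquad t_j(s)=\frac12\sin\Big(\frac1{\sqrt b}\sum_{i:\,ij\in B}\sigma_{ij}s_i\Big).$$

Define a linear functional by

$$\ell(u)=\mathbf E_s\big[\bar u(y^1(s),t(s))-\bar u(y^0(s),t(s))\big].$$

It is a difference of two averages over our finite set of configurations. Hence

$$|\ell(f)-\ell(g)|\le2\varepsilon(f,g), \tag{10}$$

even when $\varepsilon$ is measured on that set only.

We first compute $\ell(f)$. Put $\gamma=1-1/e$ and $\theta_i=e^{-n/D_i}\le1/e$. Then

$$\bar f(y,t)=\sum_{ij\in B}\sigma_{ij}(1-\gamma y_i)\,\frac{(1+\theta_i)^2+t_j(1-\theta_i)^2}4.$$

For $ij\in B$, the independence of the signs gives

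$$\mathbf E[\sigma_{ij}s_it_j(s)]=\tfrac12\sin(b^{-1/2})\cos^{b-1}(b^{-1/2})\ge\frac1{5\sqrt b}.$$

Here we used $\sin r\ge5r/6$ and $\cos r\ge1-r^2/2$ on $[0,1]$. Since $\mathbf Es_i=0$, we obtain

$$\ell(f)=\frac\gamma8\sum_{ij\in B}(1-\theta_i)^2\,\mathbf E[\sigma_{ij}s_it_j(s)]\ge\frac{\gamma^3}{40}N\sqrt b\ge\frac{N\sqrt b}{160}. \tag{11}$$

Next we bound $\ell(g)$. Differentiation in $\tau$ gives

$$\ell(g)=-\frac12\int_0^1\sum_{i\in I}\mathbf E_s\big[s_i\,\partial_i\bar g(y^\tau(s),t(s))\big]\,d\tau.$$

In the $i$th term, condition on all signs except $s_i$. Since $\partial_i\bar g$ does not depend on $y_i$, reversing $s_i$ affects it only through $t(s)$. That vector changes by at most $b^{-1/2}$ in the maximum norm. By Lemma 5, the expectation is at most $2k\beta(g)D_i/\sqrt b$ in absolute value. Summing and using (6),

$$|\ell(g)|\le2k\,\beta(g)\,N\sqrt b. \tag{12}$$

By (10)–(12), the condition $\beta(g)\le1/(640k)$ implies $\varepsilon(f,g)\ge N\sqrt b/640$. Apply (3) with $\beta=1/(640k)$ and with $L=C\sqrt N$ from Lemma 4. The factor $N$ cancels, and the lower bound becomes $c\sqrt b/k$. Since $b\ge a/2$, this proves the first assertion. The last one follows from the case $k=2$ and Theorem 2. $\square$

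## 5 Many-Body Corrections

Theorem 3 leaves room for $k$-body functions to gain a factor $k$. We now show that, on the complete graph and for $k\le n^{1/14}$, they do.

We start from widths that are about $k$ times too small. Wherever the force on an atom is large, we then remove the resulting excess curvature by clipping that force. This resembles wavelet shrinkage [2]. Here the clipping is done by a Chebyshev polynomial, whose degree limits the number of atoms in each term.

Let $L(f)\le1$ and $k\ge2$. Replacing $f$ by $\langle f\rangle_{1/n}$ costs an error of at most $C$, so we may assume that all $H_{ij}$ are smooth. By Lemma 2, all $d_i\le1$. Let $m$ be the largest odd integer not exceeding $k-1$, so that $m\ge k/3$, and put $\eta=m^{-6}$.

Let $S$ be the set of atoms $i$ with $w_{ij}\le\eta$ for all $j$. The other atoms are covered by edges of weight greater than $\eta$. A minimal such cover is a star forest in which at least half the atoms are leaves. By Lemma 2, at most $2/\eta^2$ atoms lie outside $S$.

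Take $\lambda_i=1/m$ for $i\in S$ and $\lambda_i=1$ otherwise, and let $F=\langle f\rangle_\Lambda$. By (4),

$$|F-f|\le C\big(\sqrt n/m+m^6\big). \tag{13}$$

For $i\in S$ and $y_i\in\mathbf R^3$, define

$$U_i(y_i,x)=\sum_{j\ne i}\langle H_{ij}\rangle_{\lambda_j}(y_i-x_j),\qquad A_i(y_i,x)=\nabla_{y_i}U_i(y_i,x).$$

These functions do not depend on $x_i$, and $\|A_i\|\le d_i\le1$. By (2), the terms of $F$ that involve atom $i$ add up to $(p_{1/m}*U_i(\cdot,x))(x_i)$.

**Lemma 6** *Let $A(y,x)=(A_i(y_i,x))_{i\in S}$. Let dots denote derivatives in $x$ along a unit vector $v$, with $y$ fixed. Then for all configurations $x$ and $y$,*

$$\|A\|\le5,\qquad\|\dot A\|\le C/\sqrt m,\qquad\|\ddot A\|\le C/m.$$

**Proof:** Fix $y$, and put $B_j(x_j)=(\nabla H_{ij}(y_i-x_j))_{i\in S}$. We claim that for every $x$,

$$\|B_j(x_j)\|\le\sqrt\eta,\qquad\Big\|\sum_jB_j(x_j)\Big\|\le5. \tag{14}$$

The first bound follows from $\sum_{i\in S}w_{ij}^2\le\eta d_j$.

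For the second we use the usual decoupling argument [12, Section 6.1]. Take independent uniform bits $\xi_i$. Let $X_i=y_i$ if $\xi_i=1$, and $X_i=x_i$ otherwise. Then

$$4\,\mathbf E[\xi_i\nabla_if(X)]=\sum_j\nabla H_{ij}(y_i-x_j)+\nabla_if(y).$$

The vectors $(\xi_i\nabla_if(X))_i$ and $\nabla f(y)$ have norm at most $1$, which proves the claim.

Now $A=\sum_j(p_{\lambda_j}*B_j)(x_j)$, so averaging (14) gives $\|A\|\le5$. Differentiating the kernels twice and using $\lambda_j\ge1/m$, we get

$$\|\ddot A\|\le Cm^2\sqrt\eta\sum_j\|v_j\|^2=C/m.$$

Similarly, $\dot A=\sum_j\int B_j\,d\omega_j$, where $\omega_j$ is a signed measure of mass zero and total variation at most $Cm\|v_j\|$. Put $\theta=m^{-3/2}$. The indices with $\|v_j\|>\theta$ satisfy $\sum\|v_j\|\le1/\theta$. They contribute at most $Cm\sqrt\eta/\theta=C/\sqrt m$.

For every other index, write $\omega_j=Cm\theta\,(P_j-Q_j)$ with probability measures $P_j,Q_j$ and a common constant $C$. For the indices already treated, let $P_j=Q_j$ be the point mass at $0$. By (14), both $\sum_j\int B_j\,dP_j$ and $\sum_j\int B_j\,dQ_j$ have norm at most $5$. So the remaining contribution is at most $10Cm\theta=10C/\sqrt m$. $\square$

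The correction is built from a kernel and a polynomial. The kernel is the vector field

$$V=-\int_{1/m}^1\frac\lambda2\,\nabla p_\lambda\,d\lambda.$$

Since $\partial_\lambda p_\lambda=\frac\lambda2\Delta p_\lambda$, we have $\operatorname{div}V=p_{1/m}-p_1$. Taking the scalar product inside convolutions of vector fields, we obtain

$$p_{1/m}*U_i=p_1*U_i+V*A_i. \tag{15}$$

The bounds $\|\nabla^rp_\lambda\|_{L^1}\le C\lambda^{-r}$ for $r\le3$ give

$$\|V\|_{L^1}\le C,\qquad\|\nabla V\|_{L^1}\le C\log m,\qquad\|\nabla^2V\|_{L^1}\le Cm. \tag{16}$$

The polynomial is

$$\varphi(r)=\frac2m\sin\big(m\arcsin(r/2)\big),$$

a rescaled Chebyshev polynomial of odd degree $m$. It satisfies $\varphi(0)=0$ and $\varphi'(0)=1$. On $[-1,1]$ it also satisfies $|\varphi|\le2/m$, $|\varphi'|\le C$ and $|\varphi''|\le Cm$.

Since $\varphi$ is odd, $\Psi(z)=z-\varphi(\|z\|)\,z/\|z\|$ is a polynomial map of degree at most $m$ on $\mathbf R^3$. For $\|z\|\le1$, the bounds on $\varphi$ give

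$$\begin{gathered}\|z-\Psi(z)\|\le2/m,\qquad\|\Psi(z)\|\le Cm\|z\|^2,\\ \|\Psi'(z)\|\le C\min\{1,m\|z\|\},\qquad\|\Psi''(z)\|\le Cm.\end{gathered} \tag{17}$$

The corrected transformation is

$$g(x)=F(x)-\sum_{i\in S}\int_{\mathbf R^3}V(x_i-y_i)\cdot\Psi\big(A_i(y_i,x)\big)\,dy_i. \tag{18}$$

**Theorem 4** *The function (18) is $k$-body, and it satisfies $\beta(g)\le C$ and $|g-f|\le C(\sqrt n/k+k^6)$. Consequently, for every graph $G$ on $n$ atoms and every $k\ge2$,*

$$\rho_k(G)\le C\big(\sqrt n/k+k^6\big).$$

*For the complete graph $K_n$ and $2\le k\le n^{1/14}$,*

$$c\,\frac{\sqrt n}k\le\rho_k(K_n)\le C\,\frac{\sqrt n}k.$$

**Proof:** Expand the polynomial $\Psi(A_i)$. Each resulting integral involves atom $i$ and at most $m\le k-1$ other atoms, so $g$ is $k$-body.

In the estimates below we substitute $y_i=x_i-z$ after differentiating. For each fixed $z$ we can then sum over $i$ by Lemma 6. First, (16) and (17) give

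$$|g-F|\le Cm\,\|V\|_{L^1}\sup\|A\|^2\le Cm.$$

Together with (13), this proves the error bound.

Now fix a unit vector $v$. The second derivative along $v$ of the $i$th integral in (18) is $R_i+R_i'+R_i''$, where

$$\begin{aligned}
R_i&=\int\partial_{v_i}^2V(z)\cdot\Psi(A_i)\,dz,\\
R_i'&=2\int\partial_{v_i}V(z)\cdot\Psi'(A_i)\dot A_i\,dz,\\
R_i''&=\int V(z)\cdot\big(\Psi''(A_i)[\dot A_i,\dot A_i]+\Psi'(A_i)\ddot A_i\big)\,dz.
\end{aligned}$$

By (16), (17), Lemma 6 and the Cauchy–Schwarz inequality,

$$\sum_i|R_i'|\le C\log m\,\sup\|\dot A\|\le C,\qquad\sum_i|R_i''|\le Cm\sup\big(\|\dot A\|^2+\|A\|\,\|\ddot A\|\big)\le C.$$

It remains to bound $\sum_{i,j}v_i^T(\nabla_i\nabla_jF)v_j-\sum_{i\in S}R_i$. We divide the blocks of the Hessian of $F$ into three groups.

*Rows $i\notin S$.* Here $\lambda_{ij}\ge1$. By (2) and (5), the off-diagonal blocks have norm at most $Cw_{ij}$, and the diagonal block has norm at most $Cd_i$. Since all $d_j\le1$, these rows contribute at most $C$.

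*Off-diagonal blocks in rows $i\in S$.* We have $\nabla_iF=p_{1/m}*A_i$. So these blocks contribute

$$\int p_{1/m}(z)\sum_{i\in S}v_i\cdot\dot A_i\,dz,$$

whose absolute value is at most $\sup\|\dot A\|\le C$.

*Diagonal blocks with $i\in S$.* By (15),

$$v_i^T(\nabla_i^2F)v_i-R_i=\partial_{v_i}^2(p_1*U_i)(x_i)+\int\partial_{v_i}^2V(z)\cdot\big(A_i-\Psi(A_i)\big)\,dz.$$

Since $U_i$ is $1$-Lipschitz in $y_i$, (5) bounds the first term by $C\|v_i\|^2$. By (16) and (17), the second is bounded by $Cm\|v_i\|^2\cdot2/m$. The sum over $i$ is at most $C$.

Thus $\beta(g)\le C$, and the rescaling (3) gives the bound on $\rho_k(G)$. If $k\le n^{1/14}$, then $k^6\le\sqrt n/k$. The matching lower bound is Theorem 3, since $a(K_n)=n-1$. $\square$

## 6 Concluding Remarks

We have shown that the anisotropic transformation, with widths proportional to $d_i$, has the best worst-case order of accuracy among all pairwise smoothings, on every interaction graph. Correlated noise, non-Gaussian kernels, separate widths for separate edges, and nonlinear changes to the potentials can improve it only by a constant factor.

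A larger improvement requires a different form. Formula (18) adds one three-dimensional integral per atom, and with $k$ near $n^{1/14}$ it lowers the worst-case factor from $\sqrt n$ to $O(n^{3/7})$. On the complete graph, the dimension-free accuracy of Lasry–Lions regularization is much more expensive. By Theorem 3, a $k$-body function needs $k=\Omega(\sqrt n)$ to reach it in the worst case, and a generalized multilinear function needs $2^{\Omega(\sqrt n)}$ products.

These results concern uniform error over all configurations, including those in which atoms overlap. They assume Lipschitz potentials, so a singular potential such as Lennard-Jones must first be capped. They do not say whether a traced solution curve ends at a global minimizer.

We have not determined the order of $\rho_k(K_n)$ throughout the range $k>n^{1/14}$, the dependence on $k$ for general sparse graphs, or the exact dependence on the number of products in the multilinear case.

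## References

[1] P. Borwein and T. Erdélyi [1995]. *Polynomials and Polynomial Inequalities.* Springer, New York.

[2] D. L. Donoho and I. M. Johnstone [1994]. *Ideal Spatial Adaptation by Wavelet Shrinkage.* Biometrika 81, 425–455.

[3] J. C. Duchi, P. L. Bartlett and M. J. Wainwright [2012]. *Randomized Smoothing for Stochastic Optimization.* SIAM Journal on Optimization 22, 674–701. arXiv:1103.4296.

[4] G. Kornowski and O. Shamir [2021]. *Oracle Complexity in Nonsmooth Nonconvex Optimization.* Advances in Neural Information Processing Systems 34. arXiv:2104.06763.

[5] J.-M. Lasry and P.-L. Lions [1986]. *A Remark on Regularization in Hilbert Spaces.* Israel Journal of Mathematics 55, 257–266.

[6] C. McDiarmid [1989]. *On the Method of Bounded Differences.* In Surveys in Combinatorics, Cambridge University Press, 148–188.

[7] N. Nisan and M. Szegedy [1994]. *On the Degree of Boolean Functions as Real Polynomials.* Computational Complexity 4, 301–313.

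[8] L. Piela, J. Kostrowicki and H. A. Scheraga [1989]. *The Multiple-Minima Problem in the Conformational Analysis of Molecules. Deformation of the Potential Energy Hypersurface by the Diffusion Equation Method.* Journal of Physical Chemistry 93, 3339–3346.

[9] A. A. Razborov [2003]. *Quantum Communication Complexity of Symmetric Predicates.* Izvestiya: Mathematics 67, 145–159.

[10] A. A. Sherstov [2011]. *The Pattern Matrix Method.* SIAM Journal on Computing 40, 1969–2000.

[11] A. Starnes, G. Zhang, V. Reshniak and C. Webster [2024]. *Anisotropic Gaussian Smoothing for Gradient-based Optimization.* arXiv:2411.11747.

[12] R. Vershynin [2018]. *High-Dimensional Probability.* First edition, Cambridge University Press.

[13] Z. Wu. *The Effective Energy Transformation Scheme as a General Continuation Approach to Global Optimization with Application to Molecular Conformation.* Report, Advanced Computing Research Institute, Cornell University. A later version appeared in SIAM Journal on Optimization 6 (1996), 748–768; theorem numbers here refer to the report.
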